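# Model Collapse Arrested: The Case of Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel regressor that is refitted again and again on its own predictions, with fewer samples than parameters, decays to the null predictor even if no label is ever noisy. Kernels were brought into the theory of model collapse as a stand-in for neural networks. We prove that two standard feature-learning networks behave differently. We consider block-diagonal and quadratic two-layer networks, trained to interpolation with least weight norm on $T$ samples per generation. For an arbitrary target, the total distance travelled by $e^{cT}$ successive generations obeys the same bound as the error of one fit on clean data. No real data, verifier or tuning is needed after the first generation. For power-law targets the clean scaling law therefore survives, and for quadratic networks it remains minimax-optimal. We also solve networks with wide blocks exactly and find a new phase transition: a model is stable under retraining precisely when there are more than two samples per active parameter. This threshold is stricter than the recovery threshold of compressed sensing. Between the two, the first generation can be arbitrarily accurate while its descendants collapse completely.

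## 1. Introduction

*Model collapse* is the loss of accuracy along a lineage of models, each trained on the outputs of the previous one (Shumailov et al., 2023). Dohmatob, Feng and Kempe (2024) gave an analytic account of it in regression, and found that it does not require label noise. Suppose that every generation fits the ridgeless predictor to $T$ fresh isotropic Gaussian inputs in dimension $d=\phi T>T$, labelled by its predecessor. Then

$$E_{test}(\widehat w_n)\simeq(1-\phi^{-n})\|w_0\|^2, \tag{1}$$

so the target $w_0$ is forgotten within a few generations.

Those authors chose kernel regression because it describes networks in the lazy regime, where the features do not move during training (Chizat et al., 2019). This leaves a basic question open. Is (1) a property of over-parametrized training, or of frozen features?

We answer this question for two architectures in which feature learning produces sparse or low-rank weights. If the target is exactly sparse, compressed sensing gives exact recovery, and the lineage never moves. The difficulty lies in all other targets, including the power-law targets behind scaling laws. For these, the known recovery bounds lose a constant factor at every generation, and so give an error bound that grows exponentially with $n$. Section 5 shows that unbounded amplification really occurs in part of the region where one-step recovery is stable. A theory of the whole lineage is therefore needed.

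**Summary of Main Contributions.** We keep the relabelling loop of Dohmatob et al. (2024) and change the learner.

*(1) The Lineage Has Bounded Length.* Let $\mathrm{Tail}_k(w_0)$ be the error of the best approximation of the target by $k$ neurons. Theorem 4.2 shows that, without label noise and with high probability,

$$\sum_{n<e^{cT}}\|\widehat w_{n+1}-\widehat w_n\|\le C\,\mathrm{Tail}_k(w_0). \tag{2}$$

Here $k$ is of the order of the number of neurons that one fit on $T$ clean samples can recover. The result is non-asymptotic. For quadratic networks it concerns the actual nonlinear features, with no Gaussian-equivalence assumption.

*(2) Scaling Laws Survive.* For power-law targets, generation $e^{cT}$ of a quadratic network attains the best rate available to any estimator trained on $T$ clean samples (Corollary 4.4). On the same function class and the same inputs, the kernel learner collapses geometrically.

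*(3) Exact Test Error and a New Phase Transition.* For networks with wide blocks, Theorem 5.1 gives the test error uniformly over exponentially many generations. Formula (1) is the case of one block. By Theorem 5.2, the long-run error is, up to a constant factor, the error of the best approximation of the target by blocks holding at most $T/2$ parameters in total.

## 2. Review of Literature

**Model Collapse.** The closest works are Dohmatob et al. (2024) and Wu, Yang and Sun (2026). The latter study ridge and ridgeless regression with noisy real labels, followed by noiseless synthetic labels on fresh inputs. In their spiked model, early generations can remove noise, but the error eventually tends to that of the null predictor. Dohmatob et al. (2025) analyze mixtures of real and synthetic data for linear and random-projection models. In all of these works the features are fixed.

Most established remedies add something to the loop. They mix in or accumulate real data (Bertrand et al., 2023; Gerstgrasser et al., 2024; Barzilai and Shamir, 2025; Garg et al., 2025), verify the synthetic data (Feng et al., 2025; Sheen and Zhou, 2026), or increase the sample size with each generation (Xu et al., 2025). We use none of these.

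**Self-Distillation.** Mobahi et al. (2020) show that repeated kernel distillation on fixed inputs amplifies regularization until the model underfits. Ildiz et al. (2024) and Wu, Chen, Misiakiewicz and Mondelli (2026) derive scaling laws for a single teacher–student step with fixed features.

**Feature Learning and Compressed Sensing.** Diagonal and quadratic networks are standard solvable models of feature learning (Woodworth et al., 2020). Defilippis et al. (2025) use their connection with sparse and low-rank estimation to derive scaling laws for one generation.

For a single fit, bounds of the form (2) are called instance optimality (Cohen et al., 2009; Wojtaszczyk, 2010). Chen et al. (2015) and Cai and Zhang (2015) treat quadratic measurements. Sharp recovery thresholds are due to Donoho and Tanner (2009), Donoho et al. (2013) and Amelunxen et al. (2014), among others. For $\ell_1$ methods, the recovery threshold also governs the sensitivity of one fit to noise (Donoho et al., 2011). We know of no earlier result on the long-run behavior of a chain of such reconstructions.

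Our proof borrows three ideas. The first is the quotient property of Wojtaszczyk (2010). The second is that a *fixed* low-rank matrix is identifiable once there are more samples than degrees of freedom (Eldar et al., 2012). The third, from the analysis of descent methods, is to bound the length of a path by the decrease of an energy (Attouch et al., 2013).

## 3. Theoretical Setup

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. The positive constants $c,C$ may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$.

> **Block Network.** The input is $x=(x_1,\dots,x_G)\sim N(0,I_d)$, with $x_g\in\mathbb R^B$ and $d=GB$. The network is $x\mapsto\sum_g a_g\langle u_g,x_g\rangle$, with weight cost $\frac12\sum_g(a_g^2+\|u_g\|^2)$. Put
> $$w_g=a_gu_g,\qquad\Phi(x)=x,\qquad\Omega(w)=\sum_g\|w_g\|.$$

The case $B=1$ is the diagonal network. The case $G=1$ is ordinary ridgeless regression.

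> **Quadratic Network.** The input is $x\sim N(0,I_p)$. The network is $x\mapsto\sum_j\pm(\langle u_j,x\rangle^2-\|u_j\|^2)/\sqrt2$, with at least $p$ neurons of each sign and weight cost $\sum_j\|u_j\|^2$. Put
> $$w=\sum_j\pm u_ju_j^\top,\qquad\Phi(x)=(xx^\top-I_p)/\sqrt2,\qquad\Omega(w)=\text{nuclear norm of }w.$$
> Symmetric matrices are identified isometrically with $\mathbb R^d$, where $d=p(p+1)/2$. We set $G=B=p$.

In both cases the network computes $\langle\Phi(x),w\rangle$, and $\Omega(w)$ is the least weight cost of doing so. The features are isotropic, so the test error against a target $w_0$ is

$$E_{test}(w):=\mathbb E_x\langle\Phi(x),w-w_0\rangle^2=\|w-w_0\|^2.$$

**Spectrum of a Model.** Every $w$ can be written as $\sum_{j=1}^Gs_j\theta_j$ with $s_1\ge\dots\ge s_G\ge0$. The *atoms* $\theta_j$ are unit vectors supported on distinct blocks, or matrices $\pm v_jv_j^\top$ with orthonormal $v_j$. Then $\Omega(w)=\sum_js_j$, and the dual norm is $\Omega^*(w)=s_1$. The *rank* of $w$ is the number of nonzero $s_j$. We write $w^{(k)}=\sum_{j\le k}s_j\theta_j$ and

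$$\mathrm{Tail}_k(w):=\|w-w^{(k)}\|=\min_{\operatorname{rank}u\le k}\|w-u\|.$$

> **The Lineage.** Let $X_0,X_1,\dots\in\mathbb R^{T\times d}$ be independent, with iid rows distributed as $\Phi(x)$. Let $E_n\sim N(0,\sigma_n^2I_T)$ be independent label noise. Starting from $\widehat w_0=w_0$, define
> $$\widehat w_{n+1}\in\arg\min\{\Omega(w):X_nw=X_n\widehat w_n+E_n\}. \tag{3}$$
> Ties are broken by any measurable rule.

Thus each generation is a global minimizer of the training loss in the limit of vanishing weight decay. Only $\widehat w_1$ sees real data. We assume throughout that $\phi:=d/T>1$. Then $X_n$ has rank $T$ almost surely, so (3) is feasible.

The *effective sample size* is

$$K:=\frac{T}{B+\log(e\phi)}.$$

It is of order $T/\log(e\phi)$ for diagonal networks and $T/p$ for quadratic networks.

## 4. Test Error over Exponentially Many Generations

In this section we assume $\phi\ge\phi_\star$. For block networks, $\phi_\star>1$ is arbitrary. For quadratic networks it is a sufficiently large absolute constant. Constants depend only on $\phi_\star$. The proofs are in Appendix A.

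### 4.1 Warm-up: Frozen Features

Replacing $\Omega$ in (3) by the Euclidean norm gives kernel interpolation with the kernel $\langle\Phi(x),\Phi(x')\rangle$. For the quadratic network this is, up to scale, the infinite-width tangent kernel.

**Proposition 4.1.** *Without label noise, the kernel lineage satisfies $\mathbb E\|\widehat w_n\|^2=\phi^{-n}\|w_0\|^2$ for block networks. For quadratic networks with $T\ge C$, it satisfies $\mathbb E\|\widehat w_n\|^2\le2^{-n}\|w_0\|^2$.*

The first statement is the collapse found by Dohmatob et al. (2024). Both statements hold even when the target is a single neuron.

### 4.2 Main Result I: The Lineage Has Bounded Length

**Theorem 4.2.** *There are constants $c,C>0$ such that the following holds for both architectures. Let $w_0$ be arbitrary, let $k$ be an integer with $1\le k\le cK$, and let $N\ge1$. Let $N_\sigma$ be the number of indices $n<N$ with $\sigma_n>0$. With probability at least*

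$$1-C/T-CNe^{-cT}-CN_\sigma e^{-c\sqrt T},$$

*the lineage (3) satisfies*

$$\sum_{n=0}^{N-1}\|\widehat w_{n+1}-\widehat w_n\|\le C\Big(\mathrm{Tail}_k(w_0)+\sum_{n=0}^{N-1}\sigma_n\Big). \tag{4}$$

*In particular, if only the real labels are noisy, then with probability at least $1-C/T$,*

$$\max_{n\le e^{cT/2}}E_{test}(\widehat w_n)\le C\big(\mathrm{Tail}_k(w_0)^2+\sigma_0^2\big).$$

The learner does not know $k$, its own generation index, or whether its data are real.

**Why the Collapse Stops.** Without noise, the teacher is feasible in (3), so $\Omega(\widehat w_n)$ never increases. The Euclidean norm of the kernel lineage also never increases, and there it falls to zero. For feature learners, the fall is tied to an *excess* $\Delta(w)$, which measures the spectrum of $w$ beyond rank $m\asymp K$. We prove the two estimates

$$\sqrt K\,\|\widehat w_{n+1}-\widehat w_n\|\le C\Delta(\widehat w_{n+1}),\qquad\Delta(\widehat w_{n+1})\le C\big(\Omega(\widehat w_{n+1})-\Omega(\widehat w_{n+2})\big).$$

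The first says that a student cannot move away from its teacher without acquiring spurious neurons. The second says that the next student then saves a proportional amount of weight. Each unit of distance therefore lowers $\Omega$ by at least $c\sqrt K$. But moving one unit away from a rank-$k$ model can lower $\Omega$ by at most $\sqrt k$. For $k\ll K$ the lineage must come to rest.

Both estimates must hold for the same $m$. The first needs rank-$m$ models to be identifiable from $T$ samples. The second needs norm minimization to *fail* to recover them. The proof thus rests on the gap between the identifiability threshold and the convex recovery threshold.

**Remark 4.3.** (a) The first generation may be trained in any way, for example with optimally tuned weight decay. Apply Theorem 4.2 conditionally, with $\widehat w_1$ as the target. All its noiseless descendants up to generation $e^{cT/2}$ then have test error at most $C(E_{test}(\widehat w_1)+\mathrm{Tail}_k(w_0)^2)$, with probability at least $1-C/T$.

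(b) A finite horizon is necessary. For noiseless block networks with $T\ge C$, we have $\mathbb E\,\Omega(\widehat w_n)\le(1-T^{-CT})^n\Omega(w_0)$. For these networks the exponent of the horizon is therefore optimal up to a factor $\log T$.

### 4.3 A Scaling Law That Does Not Collapse

For $\gamma>1/2$, let $\mathcal W_\gamma$ be the set of targets with $s_j\le j^{-\gamma}$ for all $j$. This is the power-law decay considered by Defilippis et al. (2025).

**Corollary 4.4.** *Suppose that $K\ge C$ and that there is no label noise. For every $w_0\in\mathcal W_\gamma$, with probability at least $1-C/T$,*

$$\max_{n\le e^{cT}}E_{test}(\widehat w_n)\le C_\gamma K^{-(2\gamma-1)}.$$

*For quadratic networks this rate is optimal. For every estimator based on $T$ clean samples, there is a target in $\mathcal W_\gamma$ on which its test error is at least $c_\gamma K^{-(2\gamma-1)}$ with probability at least $1/2$.*

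## 5. The Case of Wide Blocks

Theorem 4.2 determines the number of neurons that a lineage can retain only up to a constant factor. We now find this number exactly in one regime. Consider noiseless block networks with

$$G\text{ fixed},\qquad B\to\infty,\qquad d/T\to\phi\in(1,\infty).$$

Put $\alpha:=\sqrt{1-1/\phi}$. We exclude the finitely many values of $\phi$ for which $\alpha G$ or $G/(2\phi)$ is an integer. The block norms $r_{0,g}=\|w_{0,g}\|$ of the target are fixed and positive, but may be arbitrarily small. The proofs are in Appendix B.

### 5.1 Main Result II: An Exact Formula for Test Error

For $r\in(0,\infty)^G$, let $\tau=\tau(r)>0$ be the unique solution of

$$\sum_{g=1}^G\frac{\tau}{y_g}=\alpha G,\qquad y_g:=\sqrt{r_g^2+\tau^2}. \tag{5}$$

Define

$$\mathcal R(r)_g:=y_g-\alpha\tau,\qquad\rho_g(r):=1-\alpha\tau/y_g.$$

Let $r_{n+1}=\mathcal R(r_n)$ and $\tau_n=\tau(r_n)$, and set

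$$\mathcal E_n:=\sum_{g=1}^G\Big(r_{0,g}^2+r_{n,g}^2-2r_{0,g}^2\prod_{i<n}\rho_g(r_i)\Big). \tag{6}$$

**Theorem 5.1.** *For every $\epsilon>0$ there is $c>0$, depending on $\epsilon,G,\phi,r_0$, such that for all large $B$,*

$$\mathbb P\Big(\max_{n\le e^{cB}}|E_{test}(\widehat w_n)-\mathcal E_n|>\epsilon\Big)\le e^{-cB}.$$

For $G=1$ one finds $\rho=1/\phi$ and $r_n^2=\phi^{-n}r_0^2$, so (6) reduces to (1).

### 5.2 Main Result III: Two Samples per Parameter

Define

$$k_1:=\lfloor(1-\alpha)G\rfloor,\qquad k_\infty:=\lfloor G/(2\phi)\rfloor.$$

**Theorem 5.2.** *The limits $r_\infty=\lim r_n$ and $\mathcal E_\infty=\lim\mathcal E_n$ exist, and $r_\infty$ has at most $k_\infty$ nonzero entries. With constants depending only on $G$ and $\phi$,*

$$\mathcal E_1\asymp\mathrm{Tail}_{k_1}(w_0)^2,\qquad\mathrm{Tail}_{k_\infty}(w_0)^2\le\mathcal E_\infty\le\sup_n\mathcal E_n\le C\,\mathrm{Tail}_{k_\infty}(w_0)^2.$$

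The number $k_1$ is the known recovery threshold for wide blocks (Donoho et al., 2013). The number $k_\infty$ is new. To compare them, take a target with $k$ blocks of norm $1$ and all other blocks of norm $\varepsilon\ll1$. It has $P=kB$ active parameters.

| Samples per active parameter | First generation | Long run |
|---|---|---|
| $T/P>2$ | $O(\varepsilon^2)$ | $O(\varepsilon^2)$ |
| $1+\alpha<T/P<2$ | $O(\varepsilon^2)$ | $\Vert w_0\Vert^2$ |
| $T/P<1+\alpha$ | of order $1$ | $\Vert w_0\Vert^2$ |

In the last two rows the collapse is total. Indeed, $\mathcal R$ preserves equalities and inequalities between entries. If any block survived, then all $k>k_\infty$ large blocks would survive, which Theorem 5.2 forbids.

For example, $G=10$ and $T=0.9\,d$ give $k_1=6$ and $k_\infty=4$. A target with five equal large blocks is learned almost perfectly by the first generation and is lost entirely by its descendants. High accuracy after one round of distillation therefore does not certify that further rounds are safe.

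## 6. Concluding Remarks

Whether over-parametrized relabelling collapses depends on what the learner minimizes. On one function class, with identical inputs, frozen features lose the target in a few generations, while learned features keep the clean-data guarantee for exponentially many. For wide blocks, this stability costs exactly two samples per active parameter.

Our results concern global minimizers and isotropic Gaussian inputs. They do not cover finite-time gradient descent or ReLU networks. They also do not remove the effect of fresh label noise at every generation, which accumulates in (4). The sharp threshold is proved only for wide blocks, and its value for diagonal and quadratic networks remains open.

## Appendix A. Proofs for Section 4

### A.1 Choice of Constants

Throughout, $X$ is a design with the law of $X_0$. Let $C_*\ge1$ be the constant of Lemma C.2, and put

$$\eta=\frac1{100C_*^2},\qquad m_1=\Big\lfloor\frac{(1-\eta)T}{B}\Big\rfloor,\qquad m_2=\lceil16C_*^2K\rceil,\qquad m=\min(m_1,m_2).$$

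For quadratic networks $C_*$ is absolute, and we take $\phi_\star\ge12/\eta$. This gives $m\le T/p\le\eta p/12$.

The hypothesis $1\le k\le cK$ lets us assume that $K$, and hence $T/B\ge K$, exceeds any prescribed constant. In particular, $K/4\le m\le CK$ and $m\le G$. Define

$$\Delta(w):=\sum_{j=1}^G\min(s_j,s_m)=ms_m+\sum_{j>m}s_j,\qquad q_X(w):=\min\{\Omega(u):Xu=Xw\}.$$

The function $q_X$ is a seminorm, and $q_X\le\Omega$.

### A.2 A Student with Small Excess Is Close to Its Teacher

**Proposition A.1.** *Fix $w$. With probability at least $1-Ce^{-cT}$, every $w'$ satisfies*

$$\|w'-w\|\le C\Big(\frac{\Delta(w')}{\sqrt K}+\frac{\|X(w'-w)\|}{\sqrt T}\Big).$$

*Proof.* Let $\mathcal C_j=\{u+tw:\operatorname{rank}u\le j,\ t\in\mathbb R\}$. Since $w^{(j)}$ is a best rank-$j$ approximation of $w$, every $h=u+tw\in\mathcal C_j$ decomposes as

$$h=t(w-w^{(j)})+H,\qquad H=u+tw^{(j)},\qquad\|t(w-w^{(j)})\|\le\|h\|,\qquad\|H\|\le2\|h\|. \tag{7}$$

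*Step 1: covering numbers.* We claim that, for $0<\epsilon<1$, the unit vectors of $\mathcal C_m$ contain an $\epsilon$-net of size at most

$$e^{CT}\epsilon^{-(1-\eta/2)T}. \tag{8}$$

For block networks, $\mathcal C_m$ is a union of $\binom Gm$ subspaces of dimension at most $mB+1\le(1-\eta/2)T$. We have $G/K\le\phi(1+\log(e\phi))$, so $\log(eG/K)\le2\log(e\phi)$. For $1\le j\le\min(4m,G)$, it follows that

$$\log\binom Gj\le j\log(eG/K)+j\log(K/j)\le CK\log(e\phi)\le CT.$$

This proves (8) for block networks.

For quadratic networks, apply (7) with $j=m$. The first term lies in a fixed segment of length $2$. The second has the form $H=[V_0,V]M[V_0,V]^\top$. Here $V_0$ is the fixed $p\times m$ matrix of leading eigenvectors of $w$, the $p\times2m$ matrix $[V_0,V]$ has orthonormal columns, and $M$ is symmetric with $\|M\|\le2$. Cover the segment, cover $V$ in operator norm, and cover $M$ in Frobenius norm. The volume bound gives at most $(C/\epsilon)^{mp+3m^2+1}$ points. Since $mp\le(1-\eta)T$ and $3m^2\le\eta T/4$, (8) follows.

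The same counts, with no part reserved for $w$, give a $1/4$-net of size $e^{CT}$ in the set of unit vectors of rank at most $4m$.

*Step 2: an upper bound.* For a fixed unit vector $u$, Lemma C.1 and the exponential Markov inequality give $\mathbb P(\|Xu\|_1>tT)\le2^Te^{-ctT}$. Take $t$ to be a large constant and use a union bound over the $1/4$-net.

Let $S$ be the supremum of $\|Xu\|_1$ over unit vectors of rank at most $4m$. The difference of two such vectors is a sum of two orthogonal vectors of rank at most $4m$. Hence $S\le tT+\sqrt2S/4$, and so $S\le CT$, with probability at least $1-e^{-T}$.

Apply the same tail bound to the fixed vector $w-w^{(2m)}$, and use (7) with $j=2m$. With probability at least $1-2e^{-T}$,

$$\|Xh\|_1\le C'T\|h\|\qquad\text{for all }h\in\mathcal C_{2m}. \tag{9}$$

*Step 3: a lower bound.* Put $\nu=1-\eta/4$. For a fixed unit vector $h$, Lemma C.1 gives $\mathbb E\exp(-|\langle\Phi,h\rangle|/t)\le Ct^\nu$. Therefore

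$$\mathbb P(\|Xh\|_1\le tT)\le(Ct^\nu)^T.$$

Take $t=2C'\epsilon$. A union bound over the net (8) has total probability at most $e^{CT}\epsilon^{\eta T/4}$. This is at most $e^{-T}$ when $\epsilon$ is a small constant. Differences of elements of $\mathcal C_m$ lie in $\mathcal C_{2m}$, so (9) extends the bound from the net:

$$\|Xh\|_1\ge C'\epsilon T\|h\|\qquad\text{for all }h\in\mathcal C_m. \tag{10}$$

*Step 4: conclusion.* Split the spectral expansion of $w'$ into consecutive groups of $m$ terms, $w'=u+b_1+b_2+\cdots$. Then $\|b_1\|\le\sqrt m\,s_m(w')$ and $\|b_{i+1}\|\le\Omega(b_i)/\sqrt m$. Hence $\sum_i\|b_i\|\le\Delta(w')/\sqrt m$. By (9) and (10),

$$cT\|u-w\|\le\|X(u-w)\|_1\le\sqrt T\,\|X(w'-w)\|+C'T\Delta(w')/\sqrt m.$$

Add $\|w'-u\|\le\Delta(w')/\sqrt m$ and use $m\ge K/4$. ∎

### A.3 A Teacher with Large Excess Is Compressed

**Proposition A.2.** *Fix $w$. With probability at least $1-C/T$,*

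$$\Omega(w)-q_X(w)\ge c_1\Delta(w),\qquad c_1:=\eta/224.$$

*Proof.* We first show that a fixed sum $\theta$ of $m$ atoms from one spectral expansion satisfies

$$\mathbb P\big(m-q_X(\theta)\ge\eta m/112\big)\ge1-C/T. \tag{11}$$

Suppose that $m=m_2$. Chebyshev's inequality gives $\|X\theta\|\le2\sqrt{Tm}$ with probability at least $1-C/T$. On the event of Lemma C.2 we then have $q_X(\theta)\le2C_*\sqrt{Km}\le m/2$, which proves (11). Steps 1 and 2 treat the case $m=m_1$.

*Step 1: the tangent space contains a direction that the data barely see.* For block networks, let $\mathcal T$ be the span of the $m$ blocks that support $\theta$. For quadratic networks, let $\Pi$ be the projection onto the range of $\theta$, and let

$$\mathcal T=\{H:(I-\Pi)H(I-\Pi)=0\}.$$

The dimension $D$ of $\mathcal T$ is $mB$ or $mp-\binom m2$, respectively. In both cases $(1-3\eta)T+1\le D\le T$.

Let $y=X\theta/\sqrt m$. Let $\psi_i$ be the projection of the $i$th row of $X$ onto $\mathcal T\cap\theta^\perp$. With $\lambda=\eta^2T$, consider the ridge problem

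$$\mathcal L=\min_{\beta\in\mathcal T\cap\theta^\perp}\ \sum_{i=1}^T(y_i-\langle\beta,\psi_i\rangle)^2+\lambda\|\beta\|^2.$$

Write $\widehat\beta$ for its minimizer and $R=(\sum_i\psi_i\psi_i^\top+\lambda I)^{-1}$ for the resolvent on $\mathcal T\cap\theta^\perp$. A subscript "$-$" means that the first sample is omitted. Put $Q=\psi_1^\top R_-\psi_1$ and $\overline Q=\mathbb EQ=\mathbb E\operatorname{tr}R_-$. We show that $\mathcal L\le6\eta T$ with probability at least $1-C/T$.

The Sherman–Morrison formula, the inequality $R\preceq R_-$ and Jensen's inequality give

$$D-1=\lambda\,\mathbb E\operatorname{tr}R+T\,\mathbb E\frac{Q}{1+Q}\le\eta^2T\,\overline Q+T\frac{\overline Q}{1+\overline Q}.$$

Thus $(1+\overline Q)^{-1}\le3\eta+\eta^2\overline Q$. Considering the cases $\overline Q\le1/\eta$ and $\overline Q>1/\eta$ separately, we obtain

$$(1+\overline Q)^{-1}\le4\eta. \tag{12}$$

Next we bound the variance of $Q$. For block networks, $\operatorname{Var}(Q\mid R_-)=2\operatorname{tr}R_-^2\le2T/\lambda^2$. For quadratic networks, the derivative of $\Phi$ at $x$ has operator norm at most $\sqrt2\|x\|$. The Gaussian Poincaré inequality then gives

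$$\operatorname{Var}(Q\mid R_-)\le8\lambda^{-2}\,\mathbb E\big[\|x\|^2\|\psi_1\|^2\big]\le CpT/\lambda^2,$$

where we used $\mathbb E\|\psi_1\|^4\le CD^2$. Removing one sample changes $\operatorname{tr}R_-$ by at most $1/\lambda$. By the Efron–Stein inequality, $\operatorname{Var}(\operatorname{tr}R_-)\le T/\lambda^2$. For both architectures, therefore,

$$\operatorname{Var}Q\le CB/T. \tag{13}$$

Let $\varrho=y_1-\langle\widehat\beta_-,\psi_1\rangle$ be the leave-one-out residual. By isotropy, $\mathbb E[y_1\varrho]=1$. Comparison with $\beta=0$ gives $\|\widehat\beta_-\|^2\le\sum_{i\ge2}y_i^2/\lambda$. By Lemma C.1,

$$\mathbb E\varrho^4\le C\,\mathbb E(1+\|\widehat\beta_-\|^2)^2\le C.$$

The normal equations give $\mathcal L=\sum_iy_i(y_i-\langle\widehat\beta,\psi_i\rangle)$. Sherman–Morrison gives $y_1-\langle\widehat\beta,\psi_1\rangle=\varrho/(1+Q)$. The map $t\mapsto1/(1+t)$ is $1$-Lipschitz on $[0,\infty)$, so (12) and (13) yield

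$$\frac{\mathbb E\mathcal L}{T}=\mathbb E\frac{y_1\varrho}{1+Q}\le\frac1{1+\overline Q}+\big(\mathbb E[y_1^2\varrho^2]\operatorname{Var}Q\big)^{1/2}\le4\eta+C\sqrt{B/T}\le5\eta.$$

Finally, $0\le\mathcal L-\mathcal L_-\le\varrho^2$, so Efron–Stein gives $\operatorname{Var}\mathcal L\le CT$. By Chebyshev's inequality, $\mathcal L\le6\eta T$ with probability at least $1-C/T$. On this event, the vector $u=\theta/\sqrt m-\widehat\beta\in\mathcal T$ satisfies

$$\langle u,\theta\rangle=\sqrt m,\qquad\|Xu\|^2\le6\eta T,\qquad\|u\|^2\le7/\eta. \tag{14}$$

*Step 2: duality.* We have $q_X(\theta)=\langle z,\theta\rangle$ for some $z=X^\top\ell$ with $\Omega^*(z)\le1$. Writing $P_{\mathcal T}$ for the projection onto $\mathcal T$, we claim that

$$\|P_{\mathcal T}(\theta-z)\|^2\le4(m-q_X(\theta)).$$

For block networks, expand the square and use $\|z_g\|\le1$. For quadratic networks, first use $\|P_{\mathcal T}H\|^2\le2\|H\Pi\|^2$, then expand and use $\|z\Pi\|^2\le m$.

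On the event of Lemma C.2, $\|\ell\|\le C_*\sqrt{K/T}$. Together with (14), this gives

$$\sqrt m=\langle Xu,\ell\rangle+\langle u,\theta-z\rangle\le C_*\sqrt{6\eta K}+\sqrt{28(m-q_X(\theta))/\eta}.$$

Since $K\le4m$, the first term on the right is at most $\sqrt m/2$. This proves (11).

*Step 3: general teachers.* We may assume that $\Delta=\Delta(w)>0$. The numbers $m\min(s_j,s_m)/\Delta$ lie in $[0,1]$ and sum to $m$. They therefore form a convex combination of indicator vectors of $m$-element sets $S$, with weights $\pi_S$ that depend only on $w$. Writing $\theta_S=\sum_{j\in S}\theta_j$, we obtain

$$w=w'+\frac\Delta m\sum_S\pi_S\theta_S,\qquad w'=\sum_j(s_j-s_m)_+\theta_j.$$

Since $\Omega(w')=\Omega(w)-\Delta$ and $q_X$ is a seminorm,

$$\Omega(w)-q_X(w)\ge\frac\Delta m\sum_S\pi_S\big(m-q_X(\theta_S)\big).$$

Every summand is nonnegative. The sets $S$ for which the event in (11) fails have expected $\pi$-mass at most $C/T$. By Markov's inequality, their mass is at most $1/2$ with probability at least $1-2C/T$. ∎

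### A.4 Proof of Theorem 4.2

Let $v=w_0^{(k)}$ and $\varepsilon=\mathrm{Tail}_k(w_0)+\sum_{n<N}\sigma_n$. We may assume that $4k\le m$.

**A Deterministic Inequality.** Every $w$ satisfies

$$\tfrac12\Delta(w)\le\Omega(w)-\Omega(v)+\sqrt k\,\|w-v\|. \tag{15}$$

To prove this, let $\theta$ be the sum of the first $k$ atoms of $w_0$. For block networks, obtain $w^\perp$ from $w$ by setting the corresponding blocks to zero. For quadratic networks, let $w^\perp=(I-\Pi)w(I-\Pi)$, where $\Pi$ projects onto the range of $\theta$. Deleting the off-diagonal blocks of a matrix cannot increase its nuclear norm. In both cases, therefore,

$$\Omega(w)\ge\langle\theta,w\rangle+\Omega(w^\perp)\ge\Omega(v)-\sqrt k\,\|w-v\|+\Omega(w^\perp).$$

Since $w-w^\perp$ has rank at most $2k\le m/2$, we have $\Omega(w^\perp)\ge\sum_{j>2k}s_j(w)\ge\Delta(w)/2$. This proves (15).

**The Good Event.** Put

$$\Delta_n=\Delta(\widehat w_n),\qquad A_n=\sum_{i=1}^n\Delta_i,\qquad J_n=\Omega(\widehat w_n)-q_{X_n}(\widehat w_n)\ge0.$$

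The pair $(X_n,E_n)$ is independent of $\widehat w_0,\dots,\widehat w_n$. Let $\mathcal G$ be the event on which all of the following hold:

- For every $n<N$, the conclusion of Proposition A.1 holds for $(X_n,\widehat w_n)$, and $\|E_n\|\le2\sigma_n\sqrt T$.
- The conclusion of Lemma C.2 holds for $X_0$, and for every $X_n$ with $n<N$ and $\sigma_n>0$.
- $\|X_0(w_0-v)\|\le2\sqrt T\,\|w_0-v\|$.

Then $\mathbb P(\mathcal G^c)\le C/T+CNe^{-cT}+CN_\sigma e^{-c\sqrt T}$. On $\mathcal G$, for all $n<N$,

$$\|\widehat w_{n+1}-\widehat w_n\|\le C\big(\Delta_{n+1}/\sqrt K+\sigma_n\big), \tag{16}$$

$$\Omega(\widehat w_{n+1})\le\Omega(\widehat w_n)-J_n+C\sqrt K\sigma_n,\qquad\Omega(\widehat w_1)\le\Omega(v)+C\sqrt K\varepsilon. \tag{17}$$

For (17), we use Lemma C.2 to interpolate $E_n$ and $X_0(w_0-v)+E_0$, respectively.

Fix $1\le n\le N$. Sum the first inequality of (17) over the indices $1,\dots,n-1$, and add the second. Then add (15) at $w=\widehat w_n$, and bound $\|\widehat w_n-v\|$ using (16). On $\mathcal G$, this gives

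$$\sum_{i=1}^{n-1}J_i+\tfrac12\Delta_n\le C_1\sqrt K\varepsilon+C_1\sqrt{k/K}\,A_n. \tag{18}$$

Choose the constant $c$ in $k\le cK$ so that $C_1\sqrt{k/K}\le c_1/2$. Let $I_i$ be the indicator of the event $J_i<c_1\Delta_i$. The left side of (18) is at least $c_1(A_n-\sum_{i=1}^{n-1}\Delta_iI_i)$. With $M=4C_1\sqrt K\varepsilon/c_1$, we conclude that on $\mathcal G$,

$$A_n\le\frac M2+2\sum_{i=1}^{n-1}\Delta_iI_i\qquad(1\le n\le N). \tag{19}$$

**A Stopping Argument.** The event of Proposition A.2 may fail in many generations, so a union bound is not available. Instead, put

$$Z=\sum_{i=1}^{N-1}\Delta_iI_i\,\mathbf 1\{A_i\le M\}.$$

Both $\Delta_i$ and $A_i$ are determined before $X_i$ is drawn. By Proposition A.2,

$$\mathbb EZ\le\frac CT\,\mathbb E\sum_i\Delta_i\mathbf 1\{A_i\le M\}\le\frac{CM}{T}.$$

Hence $Z\le M/4$ with probability at least $1-4C/T$. This also holds when $M=0$.

Suppose that this event and $\mathcal G$ both occur. If $n\le N$ were the first index with $A_n>M$, then (19) would give $A_n\le M/2+2Z\le M$, a contradiction. Thus $A_N\le M$, and summing (16) proves (4). The last assertion follows from the triangle inequality. ∎

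### A.5 Proofs of the Remaining Statements

**Proposition 4.1.** The kernel update is $w\mapsto X^\dagger Xw$, an orthogonal projection. For Gaussian rows, $\mathbb E[X^\dagger X]=I/\phi$ by rotation invariance. For quadratic networks, $\|X^\dagger Xw\|^2\le2\|Xw\|^2/d$ on the event of Lemma C.2. Hence

$$\mathbb E\|X^\dagger Xw\|^2\le(2/\phi+Ce^{-c\sqrt T})\|w\|^2\le\|w\|^2/2.$$

Iterating gives both claims. ∎

**Remark 4.3(b).** Fix $w\ne0$ and put $u=w/\|w\|$. With probability at least $1/2$, we have $X(I-uu^\top)X^\top\succeq cdI$. This event is independent of $Xu$. On it,

$$q_X(w)\le\sqrt G\,\|X^\dagger Xw\|\le C\|Xu\|\,\Omega(w).$$

The event $\|Xu\|\le1/(2C)$ has probability at least $T^{-C'T}$. So $\Omega$ never increases, and at each step it is at least halved with probability at least $T^{-C'T}/2$. ∎

**Corollary 4.4.** For the upper bound, take $k=\lfloor cK\rfloor$ in Theorem 4.2 and use $\mathrm{Tail}_k(w_0)^2\le C_\gamma k^{1-2\gamma}$.

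For the lower bound, let $j=\lceil4T/p\rceil\le p/2$ and $a=(2j)^{-\gamma}/(3\sqrt p)$. Draw

$$w_0=a\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},$$

where $A$ is a $j\times(p-j)$ standard Gaussian matrix. With probability at least $1-e^{-p/2}$ we have $\|A\|_{op}\le3\sqrt p$, and then $w_0\in\mathcal W_\gamma$.

Given $T$ clean samples, $A$ is a translate of a standard Gaussian vector on a subspace of dimension at least $j(p-j)-T\ge T$. By Anderson's inequality, the test error of any estimator stochastically dominates $2a^2\chi_T^2$. So, with probability at least $1/2$, the target lies in $\mathcal W_\gamma$ and the error is at least $a^2T\ge c_\gamma K^{1-2\gamma}$. Averaging over the prior gives a fixed target with this property. ∎

## Appendix B. Proofs for Wide Blocks

### B.1 One Generation

Fix a teacher $w$ with block norms $r\in(0,\infty)^G$, and let $\tau=\tau(r)$. In block $g$, choose a plane containing $w_g$ and $w_{0,g}$, with orthonormal coordinates in which $w_g=(r_g,0)$.

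The *profile* of $h\in\mathbb R^d$ is the vector $\xi\in(\mathbb R^3)^G$ defined as follows. The first two entries of $\xi_g$ are the coordinates of $h_g$ in the chosen plane. The third is the norm of the rest of $h_g$. Thus $\|\xi\|=\|h\|$. Define

$$\bar w_g=(r_g,0,0),\quad\iota_g=(0,0,1),\quad z_g=(r_g,0,\tau)/y_g,\quad\xi^*=\tau(\iota-\alpha z),\quad\mu=\sqrt{G/\phi}.$$

By (5), $\langle\iota,z\rangle=\alpha G$. It follows that

$$\bar w_g+\xi_g^*=\mathcal R(r)_g\,z_g=\rho_g(r)\,(r_g,0,\tau),\qquad\|\xi^*\|=\mu\tau,\qquad\langle\iota,\xi^*\rangle=\mu^2\tau,\qquad\langle z,\xi^*\rangle=0. \tag{20}$$

**Lemma B.1.** *For every $\epsilon>0$ there are $c,B_0>0$, independent of $w$, such that the following holds for $B\ge B_0$. With probability at least $1-e^{-cB}$, for every minimizer $w^+$ of $\Omega$ on $w+\ker X$, the profile of $w^+-w$ is within $\epsilon\tau$ of $\xi^*$.*

*Proof.* By homogeneity, assume $\tau=1$. If $h$ has profile $\xi$, then

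$$\Omega(w+h)-\Omega(w)=F_r(\xi):=\sum_g\big(\|\bar w_g+\xi_g\|-r_g\big).$$

The vector $r$ belongs to the compact set

$$\mathcal Q=\Big\{r\in[0,\infty]^G:\sum_g(1+r_g^2)^{-1/2}=\alpha G\Big\}.$$

When $r_g=\infty$, define the $g$th summand of $F_r$ to be the first entry of $\xi_g$, and put $z_g=(1,0,0)$. Then $F_r(\xi)$ is jointly continuous, and it is convex in $\xi$. Also, $\xi^*$ is continuous on $\mathcal Q$.

*The limiting problem.* For $t>0$, let $\mathcal K_t$ be the convex cone $\{\xi:\langle\iota,\xi\rangle\ge t\|\xi\|\}$. We claim that for every $r\in\mathcal Q$, the point $\xi^*$ is the unique minimizer of $F_r$ on $\mathcal K_\mu$.

By (20), $\xi^*\in\mathcal K_\mu$ and $\nabla F_r(\xi^*)=z$. For $\xi\in\mathcal K_\mu$, convexity and Cauchy–Schwarz give

$$F_r(\xi)-F_r(\xi^*)\ge\langle z,\xi\rangle=\alpha^{-1}\big(\langle\iota,\xi\rangle-\langle\xi^*,\xi\rangle\big)\ge0.$$

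Equality forces $\xi$ to lie on the ray through $\xi^*$. Since $\alpha G$ is not an integer, some $r_g$ lies in $(0,\infty)$. The third entry of $\xi_g^*$ is at least $1-\alpha>0$, so the $g$th summand is strictly convex along this ray. This proves the claim.

Consequently, there is $\epsilon'\in(0,\mu)$ such that for all $r\in\mathcal Q$,

$$\xi\in\mathcal K_{\mu-\epsilon'}\ \text{ and }\ F_r(\xi)\le F_r(\xi^*)+\epsilon'\quad\Longrightarrow\quad\|\xi-\xi^*\|\le\epsilon. \tag{21}$$

Otherwise there would be counterexamples with $\epsilon'\to0$. By convexity, they can be moved to distance exactly $\epsilon$ from $\xi^*$. A convergent subsequence then contradicts uniqueness.

*Every kernel vector is nearly feasible.* The unit vectors whose profile satisfies $\langle\iota,\xi\rangle\le\mu-\epsilon'$ form a set of Gaussian width at most $(\mu-\epsilon')\sqrt B+O(1)$. Indeed, the planes contribute at most $\sqrt{2G}$, and the largest of $G$ variables of law $\chi_{B-2}$ has mean at most $\sqrt B+O(1)$. Now $\sqrt T=(\mu+o(1))\sqrt B$. By Lemma C.3(a), with probability at least $1-e^{-cB}$, every vector of $\ker X$ has its profile in $\mathcal K_{\mu-\epsilon'}$.

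*Some kernel vector is nearly optimal.* Let $\widetilde\xi=\xi^*+t\iota$ with $t=\epsilon'/G$. Then $F_r(\widetilde\xi)\le F_r(\xi^*)+\epsilon'$, and

$$\frac{\langle\iota,\widetilde\xi\rangle}{\|\widetilde\xi\|}\ge\frac{\mu^2+tG}{\mu+t\sqrt G}=:\mu'>\mu.$$

Let $\mathcal B$ be the set of $h$ whose profile agrees with $\widetilde\xi$ in the first two entries of each block and is no larger in the third. This set is compact and convex, and it does not contain $0$. It therefore generates a closed convex cone.

All points of $\mathcal B$ have norm at most $\|\widetilde\xi\|$, and $\mathcal B$ has Gaussian width at least $\langle\iota,\widetilde\xi\rangle\sqrt{B-3}$. So the cone has statistical dimension at least $\mu'^2(B-3)\ge T+cB$. By Lemma C.3(b), $\ker X$ meets $\mathcal B$ with probability at least $1-e^{-cB}$. The profile of any point of $\mathcal B$ has $F_r$-value at most $F_r(\widetilde\xi)$.

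On these two events, (21) applies to every minimizer. ∎

On the event of the lemma, (20) gives

$$\big|\|w_g^+\|-\mathcal R(r)_g\big|\le\epsilon\tau,\qquad\big|\|w^+-w\|-\mu\tau\big|\le\epsilon\tau,$$

$$\big|\langle w_g^+,w_{0,g}\rangle-\rho_g(r)\langle w_g,w_{0,g}\rangle\big|\le\epsilon\tau\,r_{0,g}. \tag{22}$$

If $\epsilon<1-\alpha$, all blocks of $w^+$ are nonzero, so the lemma can be applied again. The maps $\tau,\mathcal R,\rho_g$ are continuous. By induction, for each fixed $n$, the following limits hold in probability:

- The block norms of $\widehat w_n$ tend to $r_n$.
- The step length $\|\widehat w_{n+1}-\widehat w_n\|$ tends to $\mu\tau_n$.
- The block error $\|\widehat w_{n,g}-w_{0,g}\|^2$ tends to the $g$th summand of (6).

Any fixed deviation from these limits has probability at most $e^{-cB}$. Passing to the limit in the triangle inequality gives

$$\mathcal E_1=\mu^2\tau_0^2,\qquad\|r_n-r_0\|\le\sqrt{\mathcal E_n}\le\mu\sum_{i<n}\tau_i. \tag{23}$$

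### B.2 A Lyapunov Function

**Lemma B.2.** *There is $L=L(G,\phi)$ such that, for every set $S$ of at most $k_\infty$ blocks, the function*

$$\Psi_S(r)=\max_{g\notin S}r_g+L\Big(\sum_{g\notin S}r_g^2\Big)^{1/2}$$

*satisfies $\Psi_S(\mathcal R(r))\le\Psi_S(r)-\alpha\tau(r)/2$ for all $r\in(0,\infty)^G$.*

*Proof.* Let $k=|S|<G/(2\phi)$, $V=\sum_{g\notin S}r_g^2$ and $M=\max_{g\notin S}r_g$. A superscript $+$ denotes evaluation at $\mathcal R(r)$. By Cauchy–Schwarz and (5),

$$\sum_{g\notin S}y_g\ge\frac{(G-k)^2\tau}{\alpha G}.$$

Since $\mathcal R(r)_g^2-r_g^2=(1+\alpha^2)\tau^2-2\alpha\tau y_g$, it follows that

$$V^+\le V-c_0\tau^2,\qquad c_0=(G-k)\Big(\frac1\phi-\frac{2k}G\Big)>0.$$

Also, $M^+=\sqrt{M^2+\tau^2}-\alpha\tau$.

If $\tau\le\alpha M$, then $M^+\le M+\tau^2/(2M)-\alpha\tau\le M-\alpha\tau/2$, which suffices.

If $\tau>\alpha M$, then $\sqrt V\le\sqrt G\,\tau/\alpha$. Hence

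$$\sqrt{V^+}\le\sqrt V-\frac{c_0\alpha\tau}{2\sqrt G},\qquad M^+\le M+(1-\alpha)\tau.$$

Any $L\ge2\sqrt G/(c_0\alpha)$ then works. Take the largest of these values over $k\le k_\infty$. ∎

### B.3 Proof of Theorem 5.2

**The First Generation.** Order the blocks so that $r_{0,1}\ge\dots\ge r_{0,G}$. Put $j=k_1+1$ and $t=\tau_0/\sqrt{r_{0,j}^2+\tau_0^2}$. By (5),

$$(G-k_1)t\le\alpha G\le jt+G-j.$$

Since $G-j<\alpha G<G-k_1$, the number $t$ is bounded away from $0$ and $1$. Hence $\tau_0\asymp r_{0,j}\asymp\mathrm{Tail}_{k_1}(w_0)$. The claim about $\mathcal E_1$ follows from (23).

**Upper Bound.** Apply Lemma B.2 with $S$ equal to the $k_\infty$ largest blocks of $w_0$. It gives

$$\sum_n\tau_n\le\frac2\alpha\Psi_S(r_0)\le C\,\mathrm{Tail}_{k_\infty}(w_0).$$

By (23), this proves the upper bound. Since $|r_{n+1,g}-r_{n,g}|\le\tau_n$, the sequence $r_n$ converges. The products in (6) are positive and decreasing, so $\mathcal E_n$ converges too.

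**Lower Bound.** Let $S_\infty$ be the support of $r_\infty$, and let $k=|S_\infty|$. Write $y_{n,g}=\sqrt{r_{n,g}^2+\tau_n^2}$. For $g\in S_\infty$ we have $\tau_n/y_{n,g}\to0$. By (5), it follows that $k<G$, and that the average of $\tau_n/y_{n,g}$ over $g\notin S_\infty$ tends to

$$u=\frac{\alpha G}{G-k}\le1.$$

Let $f(t)=t/(1+\sqrt{1-t^2})$ on $[0,1]$. This function is the inverse of the concave increasing function $s\mapsto2s/(1+s^2)$, so it is convex and increasing. The recursion can be written as

$$r_{n+1,g}-r_{n,g}=\tau_n\big(f(\tau_n/y_{n,g})-\alpha\big).$$

Suppose that $k>G/(2\phi)$. This is equivalent to $u>2\alpha/(1+\alpha^2)$, that is, to $f(u)>\alpha$. By Jensen's inequality, the positive sequence $\sum_{g\notin S_\infty}r_{n,g}$ is then eventually increasing. But it tends to zero, a contradiction.

Hence $k\le k_\infty$. By (23), $\mathcal E_\infty\ge\|r_\infty-r_0\|^2\ge\mathrm{Tail}_{k_\infty}(w_0)^2$. ∎

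### B.4 Proof of Theorem 5.1

Since $|S_\infty|\le k_\infty$, Lemma B.2 applies to $\Psi=\Psi_{S_\infty}$. Moreover, $\Psi(r_n)\to0$. Fix $\delta\in(0,1)$. Choose $n_0$ so that $\Psi(r_{n_0})\le\delta$ and $|\mathcal E_n-\mathcal E_{n_0}|\le\delta$ for all $n\ge n_0$.

Let $\widehat r_n$ be the vector of block norms of $\widehat w_n$. By Section B.1, with probability at least $1-e^{-cB}$,

$$\max_{n\le n_0}|E_{test}(\widehat w_n)-\mathcal E_n|\le\delta,\qquad\Psi(\widehat r_{n_0})\le2\delta.$$

Now apply Lemma B.1 conditionally at every generation, with a small fixed accuracy. For small enough $c'>0$, a union bound shows that (22) holds at all $n\le e^{c'B}$, with probability at least $1-e^{-c'B}$.

The function $\Psi$ is Lipschitz, and the errors in (22) are proportional to $\tau$. If the accuracy is small enough, Lemma B.2 therefore gives

$$\Psi(\widehat r_{n+1})\le\Psi(\widehat r_n)-\frac\alpha4\tau(\widehat r_n),\qquad\|\widehat w_{n+1}-\widehat w_n\|\le(\mu+1)\tau(\widehat r_n).$$

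Summing, we get $\|\widehat w_n-\widehat w_{n_0}\|\le8(\mu+1)\delta/\alpha$ for $n_0\le n\le e^{c'B}$. Since $\sup_n\mathcal E_n<\infty$, it follows that $|E_{test}(\widehat w_n)-\mathcal E_n|\le C\delta$ throughout this range, with $C$ independent of $\delta$. Taking $\delta$ small completes the proof. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1.** *Let $h$ be a unit vector and $\zeta=\langle\Phi(x),h\rangle$. Then $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$ and $\mathbb Ee^{c|\zeta|}\le2$. For each $\nu\in(0,1)$ and all $t>0$,*

$$\mathbb P(|\zeta|\le t)\le C_\nu t^\nu.$$

*Proof.* For block networks, $\zeta$ is standard normal. For quadratic networks,

$$\sqrt2\,\zeta=\sum_j\mu_j(g_j^2-1),$$

where the $g_j$ are iid standard normal, $\sum_j\mu_j^2=1$, and $|\mu_1|=\max_j|\mu_j|$. The moment claims follow from the moment generating function of the $\chi^2$ law.

For the last claim we may assume $t\le1/10$. Put $s^2=1-\mu_1^2$. Then $2\sum_{i<j}\mu_i^2\mu_j^2=1-\sum_j\mu_j^4\ge s^2$. So the characteristic function $\varphi$ of $\sqrt2\,\zeta$ satisfies

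$$|\varphi(u)|=\prod_j(1+4\mu_j^2u^2)^{-1/4}\le(1+8s^2u^4)^{-1/4}.$$

Let $c'$ be a small absolute constant. If $s\ge c'/\log(e/t)$, Esseen's concentration inequality gives

$$\mathbb P(|\zeta|\le t)\le Ct\int_{-1/t}^{1/t}|\varphi(u)|\,du\le Ct\log^{3/2}(e/t).$$

Otherwise $|\mu_1|\ge0.9$, and the remainder $W=\sum_{j\ge2}\mu_j(g_j^2-1)$ satisfies $\mathbb P(|W|>1/4)\le2e^{-c/s}\le t$. Given a value of $W$ with $|W|\le1/4$, the event $|\zeta|\le t$ confines $g_1^2$ to an interval of length at most $Ct$ inside $[1/2,3/2]$. The density of $g_1^2$ is bounded there. Hence $\mathbb P(|\zeta|\le t)\le Ct$ in this case. ∎

**Lemma C.2.** *Assume $\phi\ge\phi_\star$. There is $C_*\ge1$ such that, with probability at least $1-Ce^{-c\sqrt T}$,*

$$\|\ell\|\le C_*\sqrt{K/T}\;\Omega^*(X^\top\ell)\qquad\text{for all }\ell\in\mathbb R^T.$$

*On this event, every $y\in\mathbb R^T$ equals $Xu$ for some $u$ with $\Omega(u)\le C_*\sqrt{K/T}\,\|y\|$. For quadratic networks, it suffices that $\phi$ exceed an absolute constant. In that case $C_*$ is absolute, and the event can be taken to include $XX^\top\succeq(d/2)I$.*

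*Proof.* We first show that $XX^\top\succeq cdI$. For block networks this is the usual bound on the least singular value of a Gaussian matrix.

For quadratic networks we use the following case of Theorem 3.3 in the arXiv version of Adamczak et al. (2011). Suppose that $X$ has $T\le d$ independent centered rows $X_i$, whose one-dimensional marginals have bounded sub-exponential norm. Then

$$\|XX^\top/d-I\|_{op}\le C\sqrt{T/d}\,\log\big(e\sqrt{d/T}\big)+1/4,$$

except with probability at most

$$Ce^{-c\sqrt T}+2\,\mathbb P\big(\max_i\big|\|X_i\|^2/d-1\big|\ge1/4\big).$$

Here $\|\Phi(x)\|^2=(\|x\|^4-2\|x\|^2+p)/2$ and $T\le p^2$. The last probability is therefore at most $Ce^{-cp}\le Ce^{-c\sqrt T}$. For large $\phi$, we get $XX^\top\succeq(d/2)I$.

For both architectures, it follows that

$$\Omega^*(X^\top\ell)\ge\|X^\top\ell\|/\sqrt G\ge c\sqrt B\,\|\ell\|.$$

This suffices for quadratic networks, and for block networks with $\phi<2$, since then $T/K\le3B$.

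For block networks with $\phi\ge2$, we also use the Gaussian quotient property (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Chapter 11). It states that, with probability at least $1-e^{-cT}$,

$$\|X^\top\ell\|_\infty\ge c\sqrt{\log(e\phi)}\,\|\ell\|\qquad\text{for all }\ell.$$

Since $\Omega^*\ge\|\cdot\|_\infty$, the two bounds together give the first claim. The interpolation claim follows from the duality

$$\min\{\Omega(u):Xu=y\}=\max\{\langle\ell,y\rangle:\Omega^*(X^\top\ell)\le1\}.\qquad∎$$

The last lemma collects two published results. Let $g\sim N(0,I_d)$. The Gaussian width of a set $\mathcal A$ is $\mathbb E\sup_{h\in\mathcal A}\langle g,h\rangle$. The statistical dimension of a closed convex cone $\mathcal C$ is $\mathbb E\big(\sup_{h\in\mathcal C,\|h\|\le1}\langle g,h\rangle\big)^2$.

**Lemma C.3.** *Let $X$ be a $T\times d$ standard Gaussian matrix with $T<d$, and let $t>0$.*

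*(a) (Gordon, 1988.) If a closed subset of the unit sphere has Gaussian width at most $\sqrt{T-1}-t$, then $\ker X$ misses it with probability at least $1-e^{-t^2/2}$.*

*(b) (Amelunxen et al., 2014, Theorem I.) If a closed convex cone has statistical dimension at least $T+t$, then $\ker X$ contains a nonzero point of it with probability at least $1-4e^{-t^2/(8d)}$.*
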